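# Hard Terminal State Restrictions and Lie Brackets of the Noise: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

A Frobenius theorem is proved for hard terminal restrictions on diffusions with smooth Lipschitz noise fields and controlled drift. Suppose that a drift in $L_p$, $p\ge2$, brings the terminal state almost surely onto a $C^\beta$ submanifold, $\beta\ge1$. If $\beta\ge L-1+2/p$, then all Lie brackets of the noise fields of length at most $L$ are tangent to the submanifold at the terminal state. For every smaller $\beta\ge1$ there are counterexamples in sufficiently high dimension. When the noise fields span a nowhere involutive distribution of constant rank $k$, and all components of the drift are controlled, some $k$-dimensional $C^\beta$ target can be reached if and only if $p<\max\{2,3-\beta/2\}$.

## 1. Introduction

A terminal restriction is called hard when it must hold almost surely. Seierstad [1] proved a maximum principle for diffusions with such restrictions, assuming that the restricted states carry no Brownian motion. In geometric terms, the noise fields are then tangent to the target, and so are all their Lie brackets. We ask how much of this tangency is forced by the mere existence of a control meeting the restriction, when the target is curved and has limited smoothness. In particular, can a hypoelliptic diffusion be brought onto a surface with probability one? The answer depends on a balance between the smoothness of the target and the integrability of the control. We find the exact balance in two settings: uniformly over all systems and dimensions, and for targets whose dimension equals the rank of the noise.

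Random variables that are time integrals of adapted processes have been studied by Lü, Yong, and Zhang [2], Bank, Soner, and Voß [3], and Biagini and Žitković [4]. For linear terminal restrictions on states without diffusion, see Ackermann et al. [5]. Brackets play no role in these papers. If the controller knows the whole noise path in advance, bracket generating systems can be steered to any point; see Gassiat and Suciu [6]. We have not found the above question treated for adapted controls.

The closest results are deterministic. Alberti [7] and Balogh [8] constructed surfaces of class $C^1$ and $C^{1,\alpha}$, $\alpha<1$, that are tangent to a noninvolutive distribution on a set of positive measure. Alberti, Massaccesi, and Merlo [9] considered such sets with indicator function in $W^{s,1}$, on $C^{1,\alpha}$ surfaces whose dimension is the rank of the distribution. They proved that these sets are excluded for $\alpha>1-2s$ and occur for $\alpha<1-2s$, and they left equality open. Our second threshold is the same line with $s=p-2$. It does not follow from [9], since no regularity of the indicator function is available here, and it includes the case of equality. Our first threshold covers targets of any dimension and brackets of any length, and has no counterpart in [9].

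Several devices are borrowed. Freezing the coefficients shortly before the terminal time comes from Fournier and Printems [10] and Romito [11]. Combining a density estimate with Stokes' theorem is the strategy of [9], where it is credited to Delladio. The surface in Section 4 is built by the iteration of [7–9]. The counterexamples in Section 3 use fast oscillations and extra dimensions, in the spirit of Nash [12] and Källén [13].

## 2. The Control Problem and the Statement of the Results

Let $(\Omega,\Phi,\Phi_t,P)$, $t\in[0,T]$, satisfy the usual conditions and carry a $d$-dimensional $\Phi_t$-Brownian motion $B$. Write $|\cdot|$ for the Euclidean norm and $|\cdot|_q$ for the norm in $L_q(\Omega)$. The following assumption is in force throughout.

(A) The columns $V_1,\dots,V_d$ of $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ are of class $C^\infty$ and have bounded first derivatives.

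A control is a progressively measurable process $u$ in $\mathbb R^n$. For a given $x_0$, the state solves

$$X_t=x_0+\int_0^tu_{t'}\,dt'+\int_0^t\sigma(X_{t'})\,dB_{t'}.\tag{2.1}$$

The control classes are

$$\mathcal U_p=\Big\{u:E\int_0^T|u_t|^pdt<\infty\Big\},\quad 1\le p<\infty,\qquad \mathcal U_\infty=\Big\{u:\operatorname*{ess\,sup}_t|u_t|_2<\infty\Big\}.\tag{2.2}$$

The last class is the one called $B^\infty$ in [1], and it contains all bounded controls. We put $2/\infty=0$.

For $\beta\ge1$, a function is of class $C^\beta$ if it has $\lfloor\beta\rfloor$ continuous derivatives and, when $\beta$ is not an integer, the highest ones are locally Hölder with exponent $\beta-\lfloor\beta\rfloor$. A $C^\beta$ *target* is an embedded $C^\beta$ submanifold $S\subset\mathbb R^n$. The hard restriction is

$$X_T\in S\quad\text{a.s.}\tag{2.3}$$

We call $S$ *attainable in* $\mathcal U_p$ if (2.3) holds for some $u\in\mathcal U_p$.

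Vector fields are identified with first order differential operators. The $V_a$ are the brackets of length one, and lengths add under the Lie bracket. Let $\mathcal D(x)$ be the span of the $V_a(x)$. We say that $\mathcal D$ is *involutive at* $x$ if all $[V_a,V_b](x)$ lie in $\mathcal D(x)$.

**Theorem 2.1.** *Let $2\le p\le\infty$ and $\beta\ge1$, and let $L\ge1$ be an integer.*

*(a) Assume that $\beta\ge L-1+2/p$. If (2.3) holds for a $C^\beta$ target and some $u\in\mathcal U_p$, then a.s. every bracket of length at most $L$ is tangent to $S$ at $X_T$.*

*(b) Assume that $\beta<L-1+2/p$. Then, for some $n$, there are affine fields $V_1,V_2$ on $\mathbb R^n$ and a $C^\beta$ hypersurface that is attainable in $\mathcal U_p$ from every $x_0$ and is everywhere transversal to a bracket of length $L$.*

**Theorem 2.2.** *Let $\mathcal D$ have constant dimension $k$, $1\le k<n$. Let $1\le p\le\infty$ and $\beta\ge1$, and put*

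$$p_\beta=\max\{2,\;3-\beta/2\}.\tag{2.4}$$

*(a) If $p\ge p_\beta$, and (2.3) holds for a $k$-dimensional $C^\beta$ target and some $u\in\mathcal U_p$, then a.s. $\mathcal D$ is involutive at $X_T$.*

*(b) If $p<p_\beta$, then some $k$-dimensional $C^\beta$ target is attainable in $\mathcal U_p$ from every $x_0$.*

*In particular, if $\mathcal D$ is nowhere involutive, such an attainable target exists if and only if $p<p_\beta$.*

*Remark 2.3.* Both parts (a) apply to any controlled drift $f(t,X_t,u_t)$ that belongs to $\mathcal U_p$. Under the assumptions of [1], the drift belongs to $\mathcal U_\infty$; see [1, (3.24)]. The restriction in [1] is $\pi X_T=\tilde y$, with $\pi$ a coordinate projection, so the target is smooth. When (A) holds, Theorem 2.1 therefore gives $\pi W(X_T)=0$ a.s. for every bracket $W$. Thus the hypothesis $\pi\sigma=0$ of [1], and its consequences for all brackets, are necessary at the terminal state.

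*Remark 2.4.* For $p<2$ every point can be reached almost surely, so no tangency is forced. In Theorem 2.1(b), $n$ depends on $p$, $\beta$, and $L$. We do not determine the best threshold for a fixed target dimension larger than $k$.

## 3. Proof of Theorem 2.1

Part (a) follows from two lemmas and step A. Steps B–D prove part (b). Two auxiliary results, Lemmas A and B, are placed in the appendix.

After rescaling time, we take $T=1$ in the rest of the paper. Put

$$\rho_j=8^{-j},\qquad t_j=1-\rho_j^2,\qquad \Delta_j=B_{t_{j+1}}-B_{t_j},\qquad \xi_j=B_1-B_{t_j},$$

and let $E_j=E[\,\cdot\mid\Phi_{t_j}]$. A sequence $Z_j$ in $\mathbb R^n$ is called adapted if $Z_j$ is $\Phi_{t_j}$-measurable. Its *defects* are

$$\eta_j=Z_{j+1}-Z_j-\sigma(Z_j)\Delta_j.\tag{3.1}$$

For $2\le p\le\infty$, let $s=1-2/p$. Let $q=p$ if $p<\infty$, and $q=2$ if $p=\infty$. Given $u\in\mathcal U_p$, define

$$\varepsilon_j=\rho_j^{1-s}+\Big(E\int_{t_j}^1|u_t|^pdt\Big)^{1/p}\quad(p<\infty),\qquad \varepsilon_j=1\quad(p=\infty).$$

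These numbers are nonincreasing, they tend to zero if $p<\infty$, and $\rho_j^s\varepsilon_j\to0$ in all cases. Put $Y_j=X_{t_j}+\sigma(X_{t_j})\xi_j$. By Lemma A, with $\eta_j$ the defects of $X_{t_j}$,

$$\Big|\sup_{t\ge t_j}|X_t-X_{t_j}|\Big|_q\le C\rho_j,\qquad |\eta_j|_q+|X_1-Y_j|_q+|Y_{j+1}-Y_j|_q\le C\rho_j^{1+s}\varepsilon_j.\tag{3.2}$$

We will use Gaussian integration by parts. If $\Psi$ is a $\Phi_{t_j}$-measurable random $C^1$ vector field on $\mathbb R^d$, and $\Psi$ and its derivatives have polynomial growth, then

$$E_j[\operatorname{div}\Psi(\xi_j)]=\rho_j^{-2}E_j[\Psi(\xi_j)\cdot\xi_j].\tag{3.3}$$

Gradients are written as rows, and $\mathbf e_a$ denotes a coordinate vector.

**Lemma 3.1.** *Let $2\le p\le\infty$, $u\in\mathcal U_p$, and $G\in C_c^1(\mathbb R^n)$. If $G(X_1)=0$ a.s., then $V_aG(X_1)=0$ a.s.*

*Proof.* By (3.3),

$$E_j[\nabla G(Y_j)]\,V_a(X_{t_j})=\rho_j^{-2}E_j\big[\xi_j^a\,(G(Y_j)-G(X_1))\big].$$

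By (3.2), the right side has $L_1$-norm at most $C\rho_j^s\varepsilon_j$. Since $\nabla G$ is bounded and uniformly continuous, the left side differs from $V_aG(X_{t_j})$ by a term tending to zero in $L_1$. Let $j\to\infty$. □

**Lemma 3.2.** *Let $2<p\le\infty$, $u\in\mathcal U_p$, and $G\in C_c^{1+2/p}(\mathbb R^n)$. If $G(X_1)=0$ a.s., then $[V_a,V_b]G(X_1)=0$ a.s.*

*Proof.* Fix $j$ and define

$$\psi=\rho_j^{-2}(\xi_j^a\mathbf e_b-\xi_j^b\mathbf e_a),\qquad F(x)=G(x)-\nabla G(X_{t_j})x,$$

$$I_i=E_j\big[\nabla F(Y_i)\,\sigma(X_{t_i})\,\psi\big],\qquad i\ge j.$$

As a function of $\xi_j$, the field $\psi$ is divergence free and orthogonal to $\xi_j$. Hence (3.3) gives $I_j=0$.

Next, condition on $\Phi_{t_{i+1}}$. Then $F(Y_i)$, $F(Y_{i+1})$, and $\psi$ are functions of $\xi_{i+1}$. The first two have gradients $\nabla F(Y_i)\sigma(X_{t_i})$ and $\nabla F(Y_{i+1})\sigma(X_{t_{i+1}})$, and $\psi$ is still divergence free. So, by (3.3),

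$$I_{i+1}-I_i=\rho_{i+1}^{-2}E_j\big[(F(Y_{i+1})-F(Y_i))\;\psi\cdot\xi_{i+1}\big].\tag{3.4}$$

Every $L_m$-norm of $\psi\cdot\xi_{i+1}$, $m<\infty$, is at most $C_m\rho_i/\rho_j$. Let $M_i$ be the maximum of $|\nabla F|$ on the segment $[Y_i,Y_{i+1}]$. Both endpoints are within $C\rho_j$ of $X_{t_j}$ in $L_2$.

If $p<\infty$, it follows that $|M_i|_2\le C\rho_j^{2/p}=C\rho_j^{1-s}$. Since $1/2+1/p<1$, Hölder's inequality, (3.2), and (3.4) give

$$\sum_{i\ge j}E|I_{i+1}-I_i|\le C\rho_j^{-s}\sum_{i\ge j}\rho_i^s\varepsilon_i\le C\varepsilon_j.$$

If $p=\infty$, boundedness and uniform continuity of $\nabla G$ give $\sup_{i\ge j}|M_i|_4=o(1)$ as $j\to\infty$. Hölder's inequality with exponents $4,2,4$ then bounds the same sum by $o(1)\rho_j^{-1}\sum_{i\ge j}\rho_i=o(1)$.

As $i\to\infty$, $I_i$ converges in $L_1$ to $E_j[\nabla F(X_1)\sigma(X_1)\psi]$. By Lemma 3.1, $\nabla G(X_1)\sigma(X_1)=0$. We conclude that

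$$\nabla G(X_{t_j})\,E_j[\sigma(X_1)\psi]\longrightarrow0\quad\text{in }L_1\text{ as }j\to\infty.\tag{3.5}$$

Replacing $X_1$ by $Y_j$ in (3.5) costs at most $C\rho_j^s\varepsilon_j$ in $L_1$. Finally, (3.3) gives

$$E_j[\sigma(Y_j)\psi]=E_j\big[DV_b(Y_j)V_a(X_{t_j})-DV_a(Y_j)V_b(X_{t_j})\big].$$

By (A), this differs from $[V_a,V_b](X_{t_j})$ by a term tending to zero in $L_1$. Hence $[V_a,V_b]G(X_{t_j})\to0$ in $L_1$, and the lemma follows. □

### (A) Longer Brackets

Let $\mathcal I^\beta$ be the set of $G\in C_c^\beta(\mathbb R^n)$ with $G(X_1)=0$ a.s. We show by induction on $L$ that $WG(X_1)=0$ a.s. whenever $W$ is a bracket of length $L$, $G\in\mathcal I^\beta$, and $\beta\ge\max\{1,L-1+2/p\}$.

The case $L=1$ is Lemma 3.1, and the case $L=2$, $p>2$ is Lemma 3.2. In all other cases $\beta\ge2$. By the Jacobi identity we may take $W=[V_a,W']$, with $W'$ of length $L-1$. Then

$$WG=V_a(W'G)-W'(V_aG).$$

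The induction hypothesis gives $W'G\in\mathcal I^1$, so the first term vanishes at $X_1$ by Lemma 3.1. That lemma also gives $V_aG\in\mathcal I^{\beta-1}$, so the second term vanishes at $X_1$ by the induction hypothesis.

Now cover $S$ by countably many charts. In each, multiply the local defining functions of $S$ by a cutoff function supported in the chart. The products vanish on all of $S$, so they belong to $\mathcal I^\beta$. This proves part (a).

### (B) The System and the Target in Part (b)

Here $1\le\beta<L-s$, so $L\ge2$. Choose $\kappa$ with $1+s<\kappa<\min\{3,L+1-\beta\}$, and put $\mu=L+1-\kappa>\beta$. Choose $\delta\in(0,1/3)$ and then an integer $N$ such that

$$\kappa':=\frac{(\kappa-2\delta)(1-\delta)}{1+2\delta}>1+s,\qquad (1+\delta)^N\ge\frac{L+3}{\delta}.\tag{3.6}$$

The state is $(x,z,w)\in\mathbb R\times\mathbb R^L\times\mathbb C^N$, where $z=(z_0,\dots,z_{L-1})$. The components $w^l$ of $w$ are indexed modulo $N$. Let

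$$V_1=\partial_{z_0},\qquad V_2=\partial_x+\sum_{i=1}^{L-1}z_{i-1}\partial_{z_i}.\tag{3.7}$$

Since $[\partial_{z_{i-1}},V_2]=\partial_{z_i}$, the field $\partial_{z_{L-1}}$ is a bracket of length $L$.

Let $j_1$ be a large integer; the constants below do not depend on it. Put $j_{l+1}=\lceil(1+\delta)j_l\rceil$ and $r_l=\rho_{j_l}^{1-\delta}$. Then

$$r_l^{1+2\delta}\le r_{l+1}\le r_l^{1+\delta},\qquad r_{l+1}\le r_l/4,\qquad r_{l+N}\le r_l^{(L+3)/\delta}.\tag{3.8}$$

Let $\Lambda=\mathbb Z+\mathrm i\mathbb Z$. Let $\tau:\mathbb C\to\mathbb C$ be smooth and $\Lambda$-periodic, with $\tau(v)=v$ for $|v|\le1/4$. Define

$$h_l(x,w)=r_l^{\mu}\operatorname{Re}\big[e^{\mathrm ix/r_l}\,\tau(w^l/r_l)\big],\qquad g_l=h_1+\dots+h_l,\qquad g_0=0.$$

The $C^\beta$-norm of $h_l$ is at most $Cr_l^{\mu-\beta}$, so $g=\lim g_l$ is of class $C^\beta$. The target is

$$S=\{z_{L-1}=g(x,w)\},$$

which is everywhere transversal to $\partial_{z_{L-1}}$. For a smooth function $h(x,w)$, write $Jh=(\partial_x^{L-1}h,\dots,\partial_xh,h)$, with components indexed by $0,\dots,L-1$.

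### (C) An Adapted Sequence Converging to the Target

Let $\tilde\Delta_j=\Delta_j1\{|\Delta_j|\le\rho_j^{1-\delta}/2\}$, and start at $Z_{j_1}=0$. Stage $l$ consists of the steps $j_l\le j<j_{l+1}$. In step $j$ we follow the flow of $\tilde\Delta_j^1V_1+\tilde\Delta_j^2V_2$ for unit time. The last step of each stage is followed by a correction, described below. We will arrange that $Z_{j_l}=(x,z,w)$ has these properties:

(i) $z=Jg_{l-1}(x,w)$;

(ii) $w^m\in r_m\Lambda$ for $l\le m<l+N$;

(iii) each stage $m<l$ has changed only the component $w^m$ of $w$, and by at most $r_m^{\kappa-\delta}$.

They hold for $l=1$. Assume that they hold up to $l$, and put $M=r_{l-1}^{-\delta}$, with $M=1$ if $l=1$.

For $m<l$, the component $w^m$ was in $r_m\Lambda$ at the start of stage $m$, and it has since moved by at most $2r_m^{\kappa-\delta}$. As $\tau$ vanishes on $\Lambda$, at the current $w$ we have

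$$|\partial_x^Lh_m|\le Cr_m^{\mu-L}\,r_m^{\kappa-\delta-1}=Cr_m^{-\delta},\qquad\text{hence}\quad|\partial_x^Lg_{l-1}|\le CM.$$

During the flows of stage $l$, $w$ is constant, and $x$ and $z_0$ have total variation at most $r_l$. The error $e=z-Jg_{l-1}(x,w)$ starts at zero and satisfies

$$de_0=dz_0-\partial_x^Lg_{l-1}\,dx,\qquad de_i=e_{i-1}\,dx\quad(i\ge1).$$

So, just before the correction,

$$|e_i|\le CMr_l^{\,i+1}.\tag{3.9}$$

There is a unique $v\in\mathbb C$ such that $\varphi(x')=r_l^{\mu-1}\operatorname{Re}[e^{\mathrm ix'/r_l}v]$ satisfies, at the current $x$,

$$\varphi^{(L-1)}(x)=e_0,\qquad \varphi^{(L-2)}(x)=e_1.$$

Indeed, these equations prescribe two orthogonal real components of $v$. By (3.9), $|v|\le CMr_l^{\kappa}$.

The correction has two parts. First move $w^l$ to a point $w^l+v'$ of $r_{l+N}\Lambda$ nearest to $w^l+v$, using a fixed rule for ties, and call the new vector $w'$. Then replace $z$ by $Jg_l(x,w')$.

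We have $|v'-v|\le r_{l+N}$. By (3.8), $Mr_l^\delta$ is uniformly small when $j_1$ is large. Hence

$$|v'|\le r_l^{\kappa-\delta}\le r_l/4.\tag{3.10}$$

Thus (i)–(iii) hold for $l+1$.

### (D) The Size of the Defects

The correction changes $z$ by

$$\big[Jg_{l-1}(x,w')-Jg_{l-1}(x,w)\big]+\big[Jh_l(x,w')-J\varphi(x)\big]+\big[J\varphi(x)-e\big].\tag{3.11}$$

Only the terms $h_m$ with $m\le l-N$ contribute to the first bracket, and $|\nabla_wJh_m|\le Cr_m^{-L}$. If there are such terms, (3.8) and (3.10) bound this bracket by $Cr_{l-N}^{-L}|v'|\le Cr_l^{\kappa-2\delta}$.

By (ii) and (3.10), $h_l(\cdot,w')$ is the function $\varphi$ with $v'$ in place of $v$. So the second bracket is at most $Cr_l^{-L}r_{l+N}\le Cr_l^3$.

In the third bracket, components $0$ and $1$ vanish. Component $i\ge2$ is at most $CMr_l^{i+1}\le Cr_l^{3-\delta}$.

Since $\kappa<3$, the whole correction is at most $Cr_l^{\kappa-2\delta}$. It is made in step $j=j_{l+1}-1$, so by (3.6) and (3.8) it is at most $C\rho_j^{\kappa'}$.

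The bounds on the $\tilde\Delta_j$ and on the corrections are summable. Hence $Z_j$ is uniformly bounded and converges, and by (i) its limit lies in $S$. Moreover,

$$|\eta_j|\le C\big(|\Delta_j|^2+|\Delta_j-\tilde\Delta_j|+\rho_j^{\kappa'}\big).$$

Every moment of $\Delta_j-\tilde\Delta_j$ decays faster than any power of $\rho_j$. Therefore $|\eta_j|_q\le C\rho_j^\gamma$ with $\gamma=\min\{2,\kappa'\}$. If $p<\infty$, then $\gamma>1+s=2-2/p$. If $p=\infty$, then $\gamma=2$. In both cases Lemma B gives $u\in\mathcal U_p$ with $X_1\in S$ a.s. This proves part (b). □

## 4. Proof of Theorem 2.2

Part (a) is proved by one lemma and steps A and B, and part (b) by steps C and D.

Given a point $x^*$, we use orthonormal coordinates $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ centered at $x^*$, with $\mathcal D(0)=\mathbb R^k\times\{0\}$. Put $\pi x=y$. In a neighborhood $O$ of $0$, the matrix $\Sigma=(\pi\sigma)(\pi\sigma)^*$ is positive definite, and

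$$\mathcal D(x)=\{(v,\omega(x)v):v\in\mathbb R^k\}\tag{4.1}$$

for a smooth matrix function $\omega$ with $\omega(0)=0$. We write $\|\cdot\|_p$ for the norm in $L_p(\mathbb R^k)$.

**Lemma 4.1.** *Let $2<p<\infty$, $u\in\mathcal U_p$, and $0\le\chi\in C_c^\infty(O)$. There are Lipschitz functions $\phi_j\ge0$ on $\mathbb R^k$ such that*

$$\Big\|\,y\mapsto\sup_{|y'-y|\le\rho_j}|\phi_{j+1}(y')-\phi_j(y')|\,\Big\|_p\le C\rho_j^s\varepsilon_j.\tag{4.2}$$

*They converge in $L_p$ to a function $\phi$, and $\phi^p$ is the density of the measure $A\mapsto E[\chi(X_1)^p1_A(\pi X_1)]$.*

*Proof.* Let $\mathsf n(\cdot\,;\Sigma)$ be the centered Gaussian density with covariance $\Sigma$. Put $\Gamma(x,v)=\chi(x)\,\mathsf n(v;\Sigma(x))^{1/p}$, extended by zero for $x\notin O$. This function is smooth, and $|\Gamma|+|\nabla\Gamma|\le Ce^{-c|v|^2}$. Integration along a segment and Minkowski's inequality give

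$$\Big\|\,v\mapsto\sup_{|v'-v|\le8}|\Gamma(x,v'-m)-\Gamma(x',v'-m')|\,\Big\|_p\le C(|x-x'|+|m-m'|).\tag{4.3}$$

Define the Lipschitz function

$$\phi_j(y)=\rho_j^{-k/p}\,\Big|\Gamma\Big(X_{t_j},\frac{y-\pi X_{t_j}}{\rho_j}\Big)\Big|_p .$$

Conditioning on $\Phi_{t_j}$ shows that $\phi_j^p$ is the density of $A\mapsto E[\chi(X_{t_j})^p1_A(\pi Y_j)]$. We also have $Y_j=X_{t_{j+1}}-\eta_j+\sigma(X_{t_j})\xi_{j+1}$. Conditioning on $\Phi_{t_{j+1}}$ instead therefore gives

$$\phi_j(y)=\rho_{j+1}^{-k/p}\,\Big|\Gamma\Big(X_{t_j},\frac{y-\pi X_{t_{j+1}}+\pi\eta_j}{\rho_{j+1}}\Big)\Big|_p .$$

Compare this with the definition of $\phi_{j+1}$. By the triangle inequality in $L_p(\Omega)$, Fubini's theorem, and (4.3), the left side of (4.2) is at most

$$C\big(|X_{t_{j+1}}-X_{t_j}|_p+\rho_j^{-1}|\eta_j|_p\big).$$

Now (3.2) gives (4.2). Since $s>0$, the $\phi_j$ converge in $L_p$, so the $\phi_j^p$ converge in $L_1$. The limit is identified by noting that $X_{t_j}$ and $Y_j$ tend to $X_1$ in probability. □

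### (A) Localization in Part (a)

Theorem 2.1(a) with $L=1$ shows that $T_{X_1}S=\mathcal D(X_1)$ a.s. With $L=2$, it also gives the conclusion when $p=\infty$, and when $\beta\ge2$, because $\mathcal U_p\subset\mathcal U_2$. In the remaining case we may decrease $p$ to $p_\beta$. So assume that

$$1\le\beta<2,\qquad p=3-\beta/2,\qquad sp=1-\beta/2.\tag{4.4}$$

Suppose that the conclusion fails. Then the support of the law of $X_1$ contains a point $x^*\in S$ where $T_{x^*}S=\mathcal D(x^*)$ and $\mathcal D$ is not involutive. Use the above coordinates at $x^*$. Shrink $O$ so that $S\cap O$ is the graph of a $C^\beta$ function $g$ over a ball $O_1$. Put

$$\bar\omega(y)=\omega(y,g(y)),\qquad H=Dg-\bar\omega,\qquad \mathcal T=\{y\in O_1:H(y)=0\}.$$

Then $\bar\omega$ is of class $C^1$, and a.s. $\pi X_1\in\mathcal T$ whenever $X_1\in O$.

Let $\omega_a$ be the columns of $\omega$. The fields $W_a=(\mathbf e_a,\omega_a)$ span $\mathcal D$, and $[W_a,W_b]=(0,W_a\omega_b-W_b\omega_a)$. For some $a,b$ this bracket is nonzero at $0$. Since $Dg(0)=\omega(0)$, its last $n-k$ components at $0$ equal $\partial_a\bar\omega_b-\partial_b\bar\omega_a$.

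Let $\mathcal C_R$ be the boundary of the square $[0,R]\mathbf e_a+[0,R]\mathbf e_b$. The integral of $Dg$ around a loop is zero. After shrinking $O$ again, Green's formula thus gives $c>0$ such that

$$\Big|\oint_{y+\mathcal C_R}H\,dy'\Big|\ge cR^2\quad\text{whenever }y+\mathcal C_R\subset O_1.\tag{4.5}$$

We may also assume that $H$ is bounded on $O_1$ and, if $\beta>1$, Hölder with exponent $\beta-1$.

Apply Lemma 4.1 with $\chi(0)=1$. The function $\phi$ is not zero. We choose a Borel version that vanishes outside $\mathcal T\cap K$, where $K=\pi(\operatorname{supp}\chi)$.

### (B) A Square Contradicting (4.5)

Choose $\lambda>0$ such that $\{\phi>4\lambda\}$ has measure $m>0$. Given $l>j_*$, put $R=\rho_l^{\beta/2}$. By (4.4), $R\rho_l^{sp}=\rho_l$.

The loop $\mathcal C_R$ is covered by $C(1+R/\rho_j)$ balls of radius $\rho_j$. Since $0<s<1/p$, (4.2) gives

$$\Big\|\,y\mapsto\sup_{y+\mathcal C_R}|\phi_l-\phi_{j_*}|\,\Big\|_p\le C\varepsilon_{j_*}\sum_{j_*\le j<l}\big(\rho_j^s+R^{1/p}\rho_j^{s-1/p}\big)\le C\varepsilon_{j_*}.\tag{4.6}$$

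It also gives $\|\phi-\phi_j\|_p\le C\rho_j^s\varepsilon_j$ for all $j$.

By Chebyshev's inequality, we can fix $j_*$ so large that the following holds for every $l>j_*$. The set $K_l$ of $y\in K$ with

$$\phi_{j_*}(y)>3\lambda,\qquad \sup_{y+\mathcal C_R}|\phi_l-\phi_{j_*}|\le\lambda$$

has measure at least $m/2$. The function $\phi_{j_*}$ is Lipschitz. So, for large $l$ and $y\in K_l$, the loop $y+\mathcal C_R$ lies in $O_1$, and $\phi_l>\lambda$ on it.

Let $\ell(y)$ be the length of the part of this loop outside $\mathcal T$. On that part $\phi=0$, so $|\phi-\phi_l|>\lambda$. Hence

$$\int_{K_l}\ell(y)\,dy\le4R\lambda^{-p}\|\phi-\phi_l\|_p^p\le C\rho_l\varepsilon_l^p .$$

Choose $y\in K_l$ with $\ell(y)\le C\rho_l\varepsilon_l^p$. For large $l$ this is less than $4R$, so every point of the loop is within $\ell(y)$ of $\mathcal T$. The function $H$ vanishes on $\mathcal T$, and on the rest of the loop it is at most $C\ell(y)^{\beta-1}$. Therefore

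$$\Big|\oint_{y+\mathcal C_R}H\,dy'\Big|\le C\ell(y)^\beta\le C\varepsilon_l^{p\beta}R^2.$$

Since $\varepsilon_l\to0$, this contradicts (4.5), and part (a) is proved.

### (C) The Target in Part (b)

If $p<2$, apply Lemma B to a constant sequence, with $q=2$ and $\gamma=1$. It shows that every point can be reached, so any $k$-plane is attainable.

Assume now that $2\le p<3-\beta/2$. Choose $\mu$ and then $\delta\in(0,1/3)$ such that

$$\beta/2<\mu<3-p,\qquad (1-\delta)(p+1-\mu)>2p-2.\tag{4.7}$$

Note that $1/2<\mu<1$. For $j\ge j_0$ put $w_j=\rho_j^{1-\delta}$ and $R_j=w_j^\mu$. Here $j_0$ is large, and the constants below do not depend on it. We have $w_{j+1}\le w_j/4$ and $w_j\le R_j/10$.

Use the coordinates (4.1) at any point $x^*$. Compose $\omega$ with the nearest point projection onto the closed ball of radius $R_{j_0}$ about $0$. Then $\omega$ is unchanged on that ball, is Lipschitz on $\mathbb R^n$, and satisfies $|\omega|\le CR_{j_0}$.

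For $j>j_0$ take numbers $\theta_j\in[0,1)$, to be selected in step D. Put

$$\Lambda_j=R_j(\theta_j+\mathbb Z),\qquad N_j=\{y\in\mathbb R^k:\operatorname{dist}(y^i,\Lambda_j)<w_j\text{ for some }i\}.$$

The hyperplanes on which a coordinate lies in $\Lambda_j$ cut $\mathbb R^k$ into cubes $Q$, with centers $c_Q$. Let $\chi_Q$ be the convolution of $1_Q$ with a standard mollifier of radius $w_j/2$. These functions sum to one, and near each point outside $N_j$ one of them is identically one.

Starting from $g_{j_0}=0$ and $A_{j_0}=0$, define, with sums over the cubes of generation $j$,

$$A_j=\sum_Q\chi_Q\,\omega(c_Q,g_{j-1}(c_Q)),\qquad \tau_j(y)=\sum_Q\chi_Q(y)(y-c_Q),$$

$$g_j=g_{j-1}+(A_j-A_{j-1})\tau_j.$$

We claim that, uniformly in the $\theta_j$,

$$\|D^m(g_j-g_{j-1})\|_\infty\le CR_j^2w_j^{-m},\qquad m=0,1,2.\tag{4.8}$$

Suppose that this holds for smaller indices. Since $2\mu>1$ and $j_0$ is large, the earlier $g_i$ are then $1$-Lipschitz, and $\|g_i-g_{i-1}\|_\infty\le R_i$. Only these two facts are used next, so the constant does not grow in the induction. From $\sum\chi_Q=1$ we get

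$$\|A_j-\omega(\cdot,g_{j-1})\|_\infty+\|\tau_j\|_\infty\le CR_j,\qquad \|D^mA_j\|_\infty+\|D^m\tau_j\|_\infty\le CR_jw_j^{-m}\quad(m=1,2).$$

Together with the same bounds for $j-1$, this gives $\|D^m(A_j-A_{j-1})\|_\infty\le CR_jw_j^{-m}$ for $m=0,1,2$. For $j=j_0+1$ we use $|\omega|\le CR_{j_0}$ here. Leibniz' rule now proves (4.8).

By interpolation, the $C^\beta$-norm of $g_j-g_{j-1}$ is at most $Cw_j^{2\mu-\beta}$, which is summable. So $g=\lim g_j$ is of class $C^\beta$ and $1$-Lipschitz, and $\|g-g_j\|_\infty\le CR_j^2$. Near a point outside $N_j$, the function $A_j$ is constant and $D\tau_j$ is the identity. Hence $Dg_j=A_j$ outside $\bigcup_iN_i$, and in the limit

$$Dg(y)=\omega(y,g(y))\qquad\text{for }y\notin\bigcup_{i>j_0}N_i.\tag{4.9}$$

The target $S$ is the graph of $g$.

### (D) Steering between the Gaps

Let $\tilde\Delta_j=\Delta_j1\{|\Delta_j|\le cw_{j+1}\}$, where $c>0$ satisfies $c|\sigma|\le1$ on the unit ball. Start at $y_{j_0}=0$, and put

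$$\zeta_j=\pi\sigma(y_j,g_j(y_j))\tilde\Delta_j,\qquad y_j'=y_j+\zeta_j.$$

Obtain $y_{j+1}$ by moving each coordinate of $y_j'$ to the nearest number at distance at least $2w_{j+1}$ from $\Lambda_{j+1}$, upwards in case of a tie.

Inductively, $|\zeta_j|\le w_{j+1}$, and each coordinate changes by at most $3w_{j+1}$ in step $j$. Also $\sum_{i>j}3w_i\le w_j$. This has two consequences. First, $Z_j=(y_j,g(y_j))$ stays in the ball where $\omega$ is unchanged, and it converges to a point of $S$. Second, the segment $[y_j,y_j']$ avoids $N_i$ for $j_0<i\le j$.

Write the defect of $Z_j$ as

$$\begin{aligned}\eta_j={}&\big[Z_{j+1}-(y_j',g(y_j'))\big]+\big(0,\;g(y_j')-g(y_j)-\omega(Z_j)\zeta_j\big)\\&+\big[(\zeta_j,\omega(Z_j)\zeta_j)-\sigma(Z_j)\Delta_j\big].\end{aligned}$$

Estimate the second term by (4.9). For the third, use (4.1) and $\|g-g_j\|_\infty\le CR_j^2\le Cw_j$. The result is

$$|\eta_j|\le Cw_j1\{y_{j+1}\ne y_j'\}+Cw_j\int_0^11\Big\{y_j+t\zeta_j\in\bigcup_{i>j}N_i\Big\}dt+Cw_j^2+C|\Delta_j-\tilde\Delta_j|.\tag{4.10}$$

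Now let the $\theta_i$ be independent and uniformly distributed, on an auxiliary probability space with expectation $E_\theta$. The pair $(y_j,\zeta_j)$ depends only on $B$ and on the $\theta_i$ with $i\le j$. So each event in (4.10) has probability at most $C\sum_{i>j}w_i/R_i\le Cw_j^{1-\mu}$. The moments of the last term decay faster than any power of $\rho_j$. Hence

$$E_\theta E|\eta_j|^p\le Cw_j^{p+1-\mu}=C\rho_j^{(1-\delta)(p+1-\mu)}.$$

By (4.7), we can choose $\gamma\le2$ with $2-2/p<\gamma<(1-\delta)(p+1-\mu)/p$. Then

$$E_\theta\sum_j\rho_j^{-\gamma p}E|\eta_j|^p<\infty.$$

Fix a deterministic sequence $(\theta_j)$ for which the sum is finite. For this sequence $S$ is a fixed $C^\beta$ target, $Z_j$ is adapted, and $|\eta_j|_p\le C\rho_j^\gamma$. Lemma B shows that $S$ is attainable in $\mathcal U_p$. □

### Example

Consider the controlled Heisenberg diffusion

$$dX^1=u^1dt+dB^1,\qquad dX^2=u^2dt+dB^2,\qquad dX^3=u^3dt+X^1dB^2 .$$

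Its noise has rank two and is nowhere involutive. By Theorem 2.2, a control of finite energy can bring $X_T$ onto a suitable $C^\beta$ surface for each $\beta<2$, but onto no $C^2$ surface. Some $C^1$ surface is attainable in $\mathcal U_p$ exactly when $p<5/2$.

Now add states $w$ that are controlled but carry no noise and do not enter the three equations. This is the system (3.7) with $L=2$. Let $2\le p<\infty$ and $1\le\beta<1+2/p$. With enough added states, some restriction $X^3_T=g(X^2_T,w_T)$ with $g\in C^\beta$ can be met in $\mathcal U_p$. However many states are added, no such restriction can be met when $g\in C^{1+2/p}$. In the class $\mathcal U_\infty$ of [1], none can be met when $g\in C^1$.

## Appendix

The first lemma collects standard estimates. The second is a nonlinear version of the dyadic representation in [1, (3.82)].

**Lemma A.** *If $2\le p\le\infty$ and $u\in\mathcal U_p$, then (3.2) holds.*

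*Proof.* Hölder's inequality for $p<\infty$, and Minkowski's for $p=\infty$, give

$$\Big|\int_{t_j}^1|u_t|\,dt\Big|_q\le C\rho_j^{1+s}\varepsilon_j .$$

By (A) and the Burkholder–Davis–Gundy and Gronwall inequalities, $\sup_t|X_t|\in L_q$. The Burkholder–Davis–Gundy inequality then gives the first bound in (3.2). A second application gives, for $t\ge t_j$,

$$\Big|\int_{t_j}^t(\sigma(X_{t'})-\sigma(X_{t_j}))\,dB_{t'}\Big|_q\le C\rho_j^2\le C\rho_j^{1+s}\varepsilon_j .$$

Taking $t=t_{j+1}$ and $t=1$ bounds $\eta_j$ and $X_1-Y_j$. The bound on $Y_{j+1}-Y_j$ follows from the triangle inequality. □

**Lemma B.** *Let $2\le q<\infty$ and $1\le\gamma\le2$. Let $Z_j$, $j\ge j_0$, be a uniformly bounded adapted sequence that converges a.s. to $Z$ and has defects $|\eta_j|_q\le C\rho_j^\gamma$. Then, for every $x_0$, there is a control with*

$$X_1=Z\ \text{a.s.},\qquad |u_t|_q\le C'(1-t)^{\gamma/2-1}.$$

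*In particular, $u\in\mathcal U_p$ if $p\le q$ and $\gamma>2-2/p$, and $u\in\mathcal U_\infty$ if $\gamma=2$.*

*Proof.* Put $u=0$ before $t_{j_0}$. On $[t_j,t_{j+1})$ put $u=(Z_j-X_{t_j})/(t_{j+1}-t_j)$, solving (2.1) one interval at a time. On this interval,

$$X_t-Z_j=\frac{t_{j+1}-t}{t_{j+1}-t_j}\,(X_{t_j}-Z_j)+\int_{t_j}^t\sigma(X_{t'})\,dB_{t'} .$$

Let $d_j=|X_{t_j}-Z_j|_q$, and let $m_j$ be the supremum of $|X_t-Z_j|_q$ over the interval. Both are finite, and $m_j\le d_j+C\rho_j(1+m_j)$. Thus $m_j\le2d_j+C\rho_j$ for large $j$. Moreover,

$$X_{t_{j+1}}-Z_{j+1}=\int_{t_j}^{t_{j+1}}(\sigma(X_t)-\sigma(Z_j))\,dB_t-\eta_j .$$

Hence $d_{j+1}\le C\rho_jd_j+C\rho_j^\gamma$ for large $j$, and so $d_j/\rho_j^\gamma$ is bounded. This gives the bound on $u$. It follows that $\int_0^1|u_t|\,dt\in L_q$, so the solution of (2.1) is continuous on $[0,1]$. Since $d_j\to0$, we have $X_1=Z$ a.s. □
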